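# The Value of Knowing Future Prices for Buyers with Unknown Valuations in Repeated Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a buyer who faces a sequence of posted prices and learns about his mean valuation only by purchasing. We ask how well one algorithm can do on every individual price sequence, compared with the best buyer who is shown that sequence in advance. Both are judged by their worst-case regret over valuation distributions. If the seller uses at most $d$ distinct prices, bounded away from 0 and 1, we prove that the best achievable ratio is $\Theta(\log d/\sqrt{\log\log d})$, for every horizon $T\ge d$. This ratio is attained by the Thompson Sampling algorithm TS-NS of Rhuggenaath et al. when its forced exploration is cut to a single purchase. That algorithm uses neither $T$ nor $d$, while the lower bound holds even for buyers who know the price set and see the next $T^{7/8}$ prices. The companion algorithm UCB-NS, which had the better known guarantee, has the larger ratio $\Theta(\log T\log d)$ once $d\ge(\log T)^8$.

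**Keywords:** Posted-price auctions · Thompson Sampling · Minimax regret · Competitive analysis

## 1 Introduction

An advertiser who is the only bidder for an impression faces a posted price. He usually does not know what such impressions are worth, and he finds out only by buying some. Rhuggenaath et al. [12] model this as a repeated auction with independent valuations from an unknown distribution. For buyers who take prices as given, they propose two algorithms. On every sequence of $T$ prices, UCB-NS has regret $O(\sqrt{T\log T})$, and TS-NS, which begins with on the order of $T^{2/3}$ forced purchases, has regret $O(T^{2/3}\sqrt{\log T})$. In their experiments, TS-NS nevertheless has the lower regret.

Regret is defined in [12] as a function of the price sequence, but these bounds are the same for all sequences. Yet sequences differ greatly in difficulty. A constant price forces regret of order $\sqrt T$ for some valuation distribution. Against a suitably rising price, the regret can be polylogarithmic for all of them. Every sequence has its own minimax regret, which is the guarantee available to a buyer who is told the sequence beforehand.

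In this paper we ask whether a buyer who is told nothing can match this guarantee on all sequences at once. Equivalently, we ask how much advance knowledge of the prices is worth.

We make three contributions. First, we give a counting statistic that determines the minimax regret of any sequence with $d$ distinct prices up to a factor $O(\log d)$. Second, and mainly, we answer the question up to constants. TS-NS with one forced purchase is within a factor $O(\log d/\sqrt{\log\log d})$ of the minimax regret of every such sequence (Proposition 5), and no algorithm has a factor of smaller order (Proposition 8). Third, we show that the factor for UCB-NS grows with the horizon even for a constant price, and is $\Theta(\log T\log d)$ for large price sets (Proposition 10). This criterion therefore ranks the two algorithms as the experiments of [12] do.

Section 2 reviews earlier work and Sect. 3 defines the problem. Section 4 determines the optimal ratio, Sect. 5 treats UCB-NS, and Sect. 6 concludes. Three proofs are deferred to the Appendix.

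## 2 Related Literature

Our question connects three subjects: learning one's valuation in auctions, advance information in online learning, and superefficient estimation.

The model and both algorithms come from [12]. Earlier, Weed et al. [14] analyzed essentially the same UCB rule in second-price auctions. They proved regret $O(\sqrt{T\log T})$ for arbitrary prices, and faster rates under gap or margin conditions. Achddou et al. [1] refined this analysis and obtained $O(\log^2T)$ for i.i.d. prices with locally bounded density, with a lower bound of order $\log T$ for optimistic strategies. With i.i.d. prices the problem is a version of Woodroofe's one-armed bandit with covariates [15], for which Goldenshluger and Zeevi [6] found minimax rates over classes of covariate distributions. The lower bounds in these works concern particular price distributions or classes of them. We compare an algorithm with the optimum of each individual sequence, with no stochastic or margin assumption on prices.

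Online learning with and without advance knowledge of the instances was compared by Ben-David et al. [3], who considered the worst sequence in each setting. In our problem that comparison shows no gap, since both values are of order $\sqrt T$. Sellke and Valiant [13] recently proved that Thompson Sampling makes at most twice as many expected mistakes as any other policy in Bayesian bandits with independent arms. Their guarantee counts mistakes under a given prior, whereas ours concerns worst-case regret under changing prices.

Our proofs borrow several ideas. Geometric waiting times for Thompson Sampling are due to Agrawal and Goyal [2]. The informed buyer in our lower bound uses a Hodges-type estimator (see [8]). The square root of a logarithm as the cost of superefficiency is familiar from Lepski [9], and our change of measure follows the constrained risk inequality of Brown and Low [5]. Adversaries that bisect an interval are standard in online learning of thresholds [10].

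## 3 Problem Formulation

Fix $\eta\in(0,1/4]$ and a price sequence $\vec p=(p_1,\dots,p_T)\in[\eta,1-\eta]^T$. In round $t$ the buyer sees $p_t$ and chooses $a_t\in\{0,1\}$. If $a_t=1$, he pays $p_t$ and observes his valuation $v_t$. The valuations are independent draws from an unknown distribution $\mathcal D$ on $[0,1]$ with mean $\nu$.

Write $\Delta_t=|p_t-\nu|$, and let $E_t$ be the event that the buyer *errs*, meaning $a_t\ne\mathbb I\{p_t\le\nu\}$. The regret of a possibly randomized algorithm $\mathcal A$, as defined in [12], equals
$$\mathcal R(\mathcal A,\vec p,\mathcal D)=\sum_{t=1}^T\Delta_t\,\mathbb P\{E_t\}.$$
We define
$$\mathcal R(\mathcal A,\vec p)=\sup_{\mathcal D}\mathcal R(\mathcal A,\vec p,\mathcal D),\qquad M(\vec p)=\inf_{\mathcal A}\mathcal R(\mathcal A,\vec p).$$
The infimum includes algorithms designed for $\vec p$. Thus $M(\vec p)$ is the minimax regret of an *informed buyer*, who knows all prices but not $\mathcal D$. The *competitive ratio* of $\mathcal A$ is
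$$\rho(\mathcal A;T,d)=\sup_{\vec p}\frac{\mathcal R(\mathcal A,\vec p)}{M(\vec p)},$$
where $\vec p$ ranges over sequences of length $T$ with at most $d$ distinct prices. Statements about $\rho$ assume $16\le d\le T$. The choice $d=T$ allows all sequences.

Let $n_t$ be the number of purchases before round $t$. We may generate the observations from an i.i.d. sequence $X_1,X_2,\dots$, revealing $X_n$ at the $n$-th purchase. Let $\hat v_n$ be the mean of $X_1,\dots,X_n$. Both algorithms buy in round 1, and afterwards buy if and only if $I_t\ge p_t$, where
$$\text{UCB-NS: }\ I_t=\hat v_{n_t}+\sqrt{2\log t/n_t},\qquad\quad\text{TS-NS: }\ I_t=\hat v_{n_t}+Z_t/\sqrt{n_t}.$$
Here the $Z_t$ are independent standard normal variables. In the notation of [12], TS-NS is run with $N=1$.

Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $\eta$ and may change between lines. We use two standard inequalities. The first is Hoeffding's inequality in maximal form: for $m\ge1$ and $x\geq0$,
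$$\mathbb P\{\hat v_n-\nu\ge x\text{ for some }n\ge m\}\le e^{-2mx^2},\tag{1}$$
and likewise for $\nu-\hat v_n$. It follows from Ville's inequality for the supermartingale $\exp(4xn(\hat v_n-\nu)-2x^2n)$.

For the second, let $\mathbb P_\mu$ refer to Bernoulli($\mu$) valuations. If an algorithm satisfies $\mathbb E_\mu\{n_t\}\le n$ on given prices, then
$$\mathbb P_\mu\{a_t=1\}+\mathbb P_{\mu'}\{a_t=0\}\ge\frac12\exp\Big(-\frac{n(\mu-\mu')^2}{\mu'(1-\mu')}\Big).\tag{2}$$
This combines the Bretagnolle–Huber inequality [4], the divergence decomposition [7, Lemma 15.1], and the bound of relative entropy by $\chi^2$-divergence.

## 4 Algorithms and Analysis

We first bound the regret of informed buyers from below. We then compare TS-NS with them, and finally show that the comparison cannot be improved.

### 4.1 Informed Buyers

Let $K_\tau(x)$ be the number of rounds $s\le\tau$ with $p_s\le x$. Define
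$$H=H(\vec p)=\max\left\{\frac{K_\tau(x)-K_\tau(x-1/\sqrt n)}{\sqrt n}\ :\ \tau\le T,\ x\in\mathbb R,\ n\ge\max\{1,K_\tau(x)\}\right\}.$$
The fraction is nonincreasing in $n$, so the maximum is attained with $n=K_\tau(x)\ge1$.

To interpret $H$, consider a buyer with mean valuation $x$ who has received $n$ worthwhile offers. They reveal his mean to within about $1/\sqrt n$. The statistic counts the offers that are this close to $x$ and charges $1/\sqrt n$ for each. For example, $H=\sqrt T$ for a constant price, $H=\Theta(T^{1/3})$ for a price falling linearly from $3/4$ to $1/4$, and $H=O(\log T)$ for $p_t=1/4+\log t/(2\log T)$.

**Lemma 1.** *Let $\vec p$ have at most $d$ distinct prices.*

*(a) We have $\max\{1,\sqrt T/d\}\le H\le\sqrt T$.*

*(b) If $n\ge\max\{1,K_\tau(y)\}$, then at most $H(\sqrt n+(y-x)n)$ of the first $\tau$ prices lie in $[x,y]$.*

*(c) If $m\ge16H^2$ and $K_\tau(x)\le m$, then $K_\tau(x+i/(4H))\le2^im$ for all integers $i\ge0$.*

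*Proof.* Taking $\tau=n=1$ and $x=p_1$ gives $H\ge1$. The numerator in the definition is at most $\min\{n,T\}$, so $H\le\sqrt T$. Let $s_1<s_2<\cdots$ be the values of $K_T$ at the distinct prices, and let $s_0=0$. Then $\sqrt{s_i}-\sqrt{s_{i-1}}\le(s_i-s_{i-1})/\sqrt{s_i}\le H$. Summing gives $\sqrt T\le dH$.

For (b), cover $[x,y]$ by $\lfloor(y-x)\sqrt n\rfloor+1$ left-open intervals of length $1/\sqrt n$ with right endpoints at most $y$. Each contains at most $H\sqrt n$ of the prices.

For (c), it suffices to treat $i=1$. Let $n=K_\tau(x+1/(4H))$. If $n<16H^2$, then $n\le m$. Otherwise (b) gives $n-m\le H\sqrt n+n/4\le n/2$. □

**Proposition 2.** *Every price sequence satisfies $M(\vec p)\ge cH(\vec p)$.*

*Proof.* Choose $\tau$, $x$ and $n=K_\tau(x)$ attaining $H$, and put $\varepsilon=\eta/(4\sqrt n)$. Split $(x-1/\sqrt n,x]$ into at most $5/\eta$ intervals of length at most $\varepsilon$. One of them contains the prices of a set $\mathcal S$ of at least $\eta H\sqrt n/5$ rounds up to $\tau$. Let $y$ be the largest of these prices, and put $\mu=y-2\varepsilon$ and $\mu'=y+\varepsilon$. Both means lie in $[\eta/2,1-\eta/2]$.

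Let $R=\mathcal R(\mathcal A,\vec p)$ for an arbitrary algorithm. If $R>2\varepsilon n$, then $R>\eta H/2$, because $H\le\sqrt n$. So assume $R\le2\varepsilon n$.

Under $\mathbb P_\mu$, each purchase at a price above $y$ costs at least $2\varepsilon$. Hence the expected number of purchases up to $\tau$ is at most $n+R/(2\varepsilon)\le2n$. In the rounds of $\mathcal S$, buying costs at least $\varepsilon$ under $\mu$, and rejecting costs at least $\varepsilon$ under $\mu'$. Since $2n(3\varepsilon)^2\cdot4/\eta\le2$, inequality (2) gives
$$2R\ge\tfrac12e^{-2}\varepsilon|\mathcal S|\ge cH.\qquad\square$$

### 4.2 Thompson Sampling

Let $k_t=K_t(\nu)$, the number of purchases made up to round $t$ by a buyer who knows $\nu$. The next lemma controls the errors of TS-NS through this deterministic number.

**Lemma 3.** *For TS-NS, any prices in $[0,1]$, any $t\ge2$ and any real $m\ge1$,*
$$\mathbb P\{E_t,\ n_t\ge m\}\le\frac{C\exp(-m\Delta_t^2/27)}{(1+\max\{k_t,m\}\Delta_t^2)^2},$$
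*where $C$ is an absolute constant.*

*Proof.* See Appendix A.1. □

Put $\Lambda=\log(eT/H^2)$. By Lemma 1(a), $1\le\Lambda\le\log(ed^2)$.

**Proposition 4.** *Every price sequence satisfies $\mathcal R(\textup{TS-NS},\vec p)\le CH\Lambda$. In particular, $cH\le M(\vec p)\le CH\Lambda$, and the regret of TS-NS is always $O(\sqrt T)$.*

*Proof.* Fix $\mathcal D$. For $j\ge0$ define
$$m_j=16H^24^j,\qquad\delta_j=m_j^{-1/2},\qquad\mathcal B_j=\{t:\ m_j\le\max\{k_t,m_0\}<4m_j\}.$$
These blocks partition the rounds, and at most $\Lambda$ of them are nonempty. If $\tau_j$ is the last round of $\mathcal B_j$, then Lemma 1(c) gives
$$K_{\tau_j}(\nu+i/(4H))\le2^{i+2}m_j\qquad(i\ge0).\tag{3}$$
Put $y=\nu+1/(4H)$. By (3) and Lemma 1(b), every interval $Q\subseteq(-\infty,y]$ of length $u$ satisfies
$$|\{t\in\mathcal B_j:p_t\in Q\}|\le CH(\sqrt{m_j}+um_j).\tag{4}$$
For $t\in\mathcal B_j$ define
$$f_t=\frac{\Delta_t\exp(-m_0(p_t-\nu)_+^2/27)}{(1+m_j\Delta_t^2)^2}.$$
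Note that $f_t\le\min\{\Delta_t,\delta_j\}$. We will prove that
$$\mathcal R(\text{TS-NS},\vec p,\mathcal D)\le CH\sqrt\Lambda+C\sum_tf_t,\tag{5}$$
and that, for every $j$ and every $r\ge0$,
$$\sum_{t\in\mathcal B_j:\ \Delta_t\ge r\delta_j}f_t\le CH\big((1+r)^{-2}+4^{-j}\big).\tag{6}$$
The proposition then follows by taking $r=0$, using Proposition 2, and noting that $\Lambda\le2\sqrt T/H$.

*Proof of (5).* Round 1 costs at most 1. For rounds with $p_t\le\nu$, apply Lemma 3 with $m=1$. Such a round costs at most $Cf_t$ if $k_t\ge m_0$, and at most $C/\sqrt{k_t}$ in any case. These rounds have distinct values of $k_t$, so those with $k_t<m_0$ cost at most $C\sqrt{m_0}\le CH$ together.

For rounds with $p_t>\nu$, errors with $n_t\ge m_0$ cost at most $Cf_t$ in expectation, by Lemma 3 with $m=m_0$.

It remains to bound purchases with $p_t>\nu$ and $n_t<m_0$. Each satisfies $\Delta_t\le|\hat v_{n_t}-\nu|+(Z_t)_+/\sqrt{n_t}$, and their values of $n_t$ are distinct. Let $Z_{(n)}$ be the $n$-th largest of $Z_1,\dots,Z_T$. By rearrangement, these purchases cost at most
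$$\sum_{n\le\min\{m_0,T\}}\Big(|\hat v_n-\nu|+\frac{(Z_{(n)})_+}{\sqrt n}\Big).$$
We have $\mathbb E|\hat v_n-\nu|\le1/\sqrt n$. Markov's inequality gives $\mathbb P\{Z_{(n)}>z\}\le(T/n)e^{-z^2/2}$ for $z\geq0$, and hence
$$\mathbb E(Z_{(n)})_+\le C\sqrt{\log(eT/n)}\le C\big(\sqrt\Lambda+\sqrt{\log(m_0/n)}\big).$$
The expected sum is therefore at most $C\sqrt{m_0\Lambda}\le CH\sqrt\Lambda$.

*Proof of (6).* Consider first the rounds with $p_t\le y$. By (4), at most $CH/\delta_j$ of them have $i\delta_j\le\Delta_t<(i+1)\delta_j$. Each of these has $f_t\le(i+1)\delta_j/(1+i^2)^2$. Summing over $i\ge\lfloor r\rfloor$ gives at most $CH(1+r)^{-2}$.

Next consider the rounds with $i/(4H)<p_t-\nu\le(i+1)/(4H)$, where $i\ge1$. By (3) there are at most $2^{i+3}m_j$ of them. Each has $f_t\le e^{-i^2/27}(4H)^3/m_j^2$. Summing over $i$ gives at most $CH^3/m_j\le CH4^{-j}$. □

Proposition 4 already gives a competitive ratio of $O(\log d)$. To improve it, we show that a sequence on which many blocks are costly is also harder for the informed buyer than Proposition 2 suggests. He can avoid the cost of these blocks at $\nu$ only by incurring a larger cost at nearby means.

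**Proposition 5.** *For all $T\ge d\ge16$,*
$$\rho(\textup{TS-NS};T,d)\le C\,\frac{\log d}{\sqrt{\log\log d}}.$$

*Proof.* Fix $\vec p$ and $\mathcal D$, keep the notation of the previous proof, and write $M=M(\vec p)$. Put
$$\ell=\log(ed^2),\qquad r=(\log\ell)^{1/4},\qquad z=\sqrt{(\eta/72)\log\ell}.$$
We know that $cH\le M\le CH\ell$. Proposition 4 settles bounded $d$, so we may assume that $d$ is large. In particular, we assume $2r\le z\le\eta\ell/2$.

Call a round $t\in\mathcal B_j$ *critical* if $2^j\ge\ell$ and $0<\Delta_t<r\delta_j$. There are $O(\log\ell)$ blocks with $2^j<\ell$, and at most $\ell$ nonempty blocks in total. Hence (6) gives
$$\sum_{t\text{ not critical}}f_t\le CH\big(\log\ell+\ell/r^2\big)\le CM\ell/\sqrt{\log\ell}.\tag{7}$$

To bound the sum over critical rounds, choose an informed buyer $\mathcal A^*$ with $\mathcal R(\mathcal A^*,\vec p)\le2M$. For the rest of the proof, $a_t$, $n_t$ and all probabilities refer to $\mathcal A^*$ under Bernoulli valuations. This is legitimate because $f_t$ depends on $\mathcal D$ only through $\nu$.

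Let $\mathcal B_j$ contain a critical round, and put $\nu_j^\pm=\nu\pm z\delta_j$. Since $\delta_j\le1/(4H\ell)$, we have $z\delta_j\le\eta/(8H)$. Some price is within $r\delta_j$ of $\nu$, so $\nu$ and $\nu_j^\pm$ lie in $[\eta/2,1-\eta/2]$.

*The informed buyer has few observations.* By (3), at most $8m_j$ prices up to round $\tau_j$ are at most $y$. Under either mean $\nu_j^\pm$, a purchase above $y$ costs at least $1/(8H)$. The expected number of such purchases is thus at most $16HM\le CH^2\ell$. Since $m_j\ge16H^2\ell^2$, Markov's inequality gives
$$\mathbb P_{\nu_j^\pm}\{n_t>9m_j\}\le C/\ell\le1/4\qquad(t\in\mathcal B_j).\tag{8}$$

For a critical round $t\in\mathcal B_j$, let $\nu'$ be the one of $\nu_j^\pm$ that lies on the same side of $\nu$ as $p_t$. Then $p_t$ is strictly between $\nu$ and $\nu'$, and $|p_t-\nu'|\ge z\delta_j/2$. We distinguish two cases.

*Case 1: under $\nu'$, the buyer errs in round $t$ with probability at least $1/4$.* The round adds at least $z\delta_j/8$ to the regret under $\nu'$. The regret under each of $\nu_j^\pm$ is at most $2M$, so $\mathcal B_j$ contains at most $32M/(z\delta_j)$ such rounds. Using $f_t\le\delta_j$ and summing over blocks, these rounds contribute at most $32M\ell/z$ to $\sum_tf_t$.

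*Case 2: this probability is less than $1/4$.* Let $F$ be the event that $n_t\le9m_j$ and that $a_t$ is the correct decision for $\nu'$. By (8), $\mathbb P_{\nu'}\{F\}\ge1/2$. The event $F$ is determined by the buyer's internal randomness and $X_1,\dots,X_{\lfloor9m_j\rfloor}$. Applying the Cauchy–Schwarz inequality to the likelihood ratio of these observations gives
$$\frac14\le\mathbb P_{\nu'}\{F\}^2\le\mathbb P_\nu\{F\}\Big(1+\frac{z^2\delta_j^2}{\nu(1-\nu)}\Big)^{9m_j}\le\mathbb P_\nu\{F\}\,e^{36z^2/\eta}=\mathbb P_\nu\{F\}\sqrt\ell.$$
On $F$ the decision is wrong for $\nu$. So the round adds at least $\Delta_t/(4\sqrt\ell)$ to the regret under $\nu$. The mean $\nu$ is the same for all blocks, and $f_t\le\Delta_t$. Hence all rounds in Case 2 together contribute at most $8M\sqrt\ell$.

Combining both cases with (5) and (7), we obtain
$$\mathcal R(\text{TS-NS},\vec p,\mathcal D)\le CM\Big(\sqrt\ell+\frac{\ell}{\sqrt{\log\ell}}+\frac\ell z\Big)\le CM\frac{\log d}{\sqrt{\log\log d}}.\qquad\square$$

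*Remark 6.* Lemma 3 also applies to random prices. Suppose they are i.i.d., independent of the valuations, with density at most $\beta$ on $[0,1]$ and $q=\mathbb P\{p_t\le\nu\}>0$. Put $\kappa=\max\{1,k_{t-1}\}$. Integrating Lemma 3 over $p_t$ bounds the regret of round $t$ by $C\beta\,\mathbb E\{1/\kappa\}\le C\beta/(qt)$. So TS-NS has regret at most $1+C(\beta/q)\log T$. This is a logarithmic factor below the bounds for UCB rules in [1,14], although those need a density bound only to the right of $\nu$.

### 4.3 A Lower Bound for All Algorithms

We construct sequences in which cheap offers supply observations and test offers demand decisions at the limit of the buyer's precision. Let $d$ be sufficiently large and $T\ge d$. Put
$$b=\lceil\sqrt T\,d^{-1/16}\rceil,\qquad W=\lfloor\sqrt T\,d^{-1/8}\rfloor,\qquad\varepsilon_j=\frac1{b\,4^j}.$$
Let $J$ be the largest integer with $b4^J\le\sqrt T/2$. Then $J=\Theta(\log d)$ and $\varepsilon_1^{-2}\ge T^{7/8}$.

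A *staged sequence* has stages $j=1,\dots,J$. Stage $j$ consists of $\varepsilon_j^{-2}$ *cheap offers*, followed by at most $\varepsilon_j^{-2}$ *test offers*. It therefore ends by round $3\varepsilon_j^{-2}\le T$. All rounds after stage $J$ are cheap offers. The cheap offers cycle through $\lfloor d/2\rfloor$ equally spaced prices from $1/4$ to $1/3$. Test prices lie in $[0.45,0.55]$.

A *test rule* decides on the test offers of stage $j$ using only the mean $Y_j$ of $\varepsilon_j^{-2}$ independent valuations.

**Lemma 7.** *Suppose that, on the test offers of a staged sequence $\vec p$, some test rule has regret at most $V$ for every $\mathcal D$. Then $M(\vec p)\le V+CW$.*

*Proof.* See Appendix A.2. □

**Proposition 8.** *For all $T\ge d\ge16$, every algorithm $\mathcal A$, even one that depends on $T$ and $d$, satisfies*
$$\rho(\mathcal A;T,d)\ge c\,\frac{\log d}{\sqrt{\log\log d}}.$$

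*Proof.* Since $\rho\ge1$, we may assume that $d$ is large. For $\sigma\in\{-1,1\}^J$ define
$$q_j=\frac12+\sum_{i<j}\sigma_i\varepsilon_i,\qquad\nu_\sigma=\frac12+\sum_{i\le J}\sigma_i\varepsilon_i.$$
Let $\vec p_\sigma$ be the staged sequence whose stage $j$ has $W/\varepsilon_j$ test offers at price $q_j$. Over all $\sigma$ there are at most $2^J\le d/2$ test prices, so these sequences share a set of at most $d$ prices. Note that
$$\tfrac23\varepsilon_j\le\sigma_j(\nu_\sigma-q_j)\le\tfrac43\varepsilon_j.\tag{9}$$

*The regret of $\mathcal A$.* Draw $\sigma$ uniformly, and run $\mathcal A$ on $\vec p_\sigma$ with Bernoulli($\nu_\sigma$) valuations. Consider two sign vectors that differ only in coordinate $j$. Their prices agree through stage $j$, their means differ by $2\varepsilon_j$, and they require opposite decisions at price $q_j$. At most $3\varepsilon_j^{-2}$ purchases have been made by the end of the stage.

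By (2), the two error probabilities at each test offer of stage $j$ sum to at least $e^{-49}/2$. By (9), each stage therefore contributes at least $cW$ to the regret averaged over $\sigma$. Hence some $\sigma$ satisfies
$$\mathcal R(\mathcal A,\vec p_\sigma)\ge cWJ.\tag{10}$$

*The regret of the informed buyer.* Fix any $\sigma$ and put $z=2+\sqrt{\log J}$. Consider the test rule that estimates the mean by $\nu_\sigma$ if $|Y_j-\nu_\sigma|\le z\varepsilon_j$, and by $Y_j$ otherwise. It buys if and only if the estimate is at least $q_j$.

Let $\mathcal D$ be arbitrary, with mean $\nu$, and put $u_j=|\nu-\nu_\sigma|/\varepsilon_j$. Then $u_{j+1}=4u_j$. By (9), a wrong decision in stage $j$ costs at most $W(u_j+4/3)$. There are three kinds of stages.

- If $u_j\le1/2$, then $\nu$ and $\nu_\sigma$ are on the same side of $q_j$. An error requires $|Y_j-\nu|>(z-1/2)\varepsilon_j$, which has probability at most $2/J$ by (1). These stages cost at most $4W$ in total.
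- If $1/2<u_j\le2z$, then the stage costs at most $4Wu_j$. These costs form a geometric series with sum at most $CWz$.
- If $u_j>2z$, suppose that $|Y_j-\nu|<u_j\varepsilon_j/2$. Then $Y_j$ and $\nu$ lie on the same side of $\nu_\sigma$, both at distance more than $z\varepsilon_j\ge2\varepsilon_j$, so the decision is correct. The stage therefore costs at most $8Wu_je^{-u_j^2/2}$ in expectation. These terms sum to at most $CW$.

Lemma 7 now gives $M(\vec p_\sigma)\le CW\sqrt{\log J}$. Together with (10) and $J=\Theta(\log d)$, this proves the claim. □

*Remark 9.* The sequences in this proof share one price set. Moreover, $\sigma_j$ affects no price until at least $T^{7/8}$ rounds after stage $j$. So Proposition 8 remains true for a buyer who is given the price set and always sees the next $T^{7/8}$ prices.

## 5 Comparison with UCB-NS

For a fixed number of prices, TS-NS is within a constant factor of the informed buyer at every horizon. This fails for UCB-NS, whose confidence bonus exceeds the estimation error by a factor of order $\sqrt{\log t}$. When prices are dense near $\nu$, this factor enters twice: in the number of bad purchases and in the cost of each.

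**Proposition 10.** *For all $T\ge d\ge16$,*
$$c\sqrt{\log T}\le\rho(\textup{UCB-NS};T,d)\le C\log T\log d.$$
*If $d\ge(\log T)^8$, then also $\rho(\textup{UCB-NS};T,d)\ge c\log T\log d$.*

*Proof.* See Appendix A.3. □

With no limit on the number of prices, the ratio of UCB-NS is thus $\Theta(\log^2T)$. The ratio of TS-NS is $\Theta(\log T/\sqrt{\log\log T})$, which is optimal.

## 6 Conclusion

We measured a buyer against the minimax regret of the price sequence he actually faces. Not knowing that sequence costs a factor $\Theta(\log d/\sqrt{\log\log d})$ in the worst case, whatever the horizon. Thompson Sampling attains this factor without looking at past prices, and UCB-NS does not.

The results concern sequences fixed in advance, so they do not address a buyer's influence on the seller. We have not optimized the constants. Some restriction near the endpoints is necessary for TS-NS, since at the constant price 1 the informed buyer has no regret at all. It remains open whether a variance-adaptive algorithm attains the same ratio on all of $[0,1]$ up to a small additive term. The posterior sampling method of Riou and Honda [11] for bounded rewards is one candidate.

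## Appendix

## A Proofs for Sects. 4 and 5

### A.1 Proof of Lemma 3

*Proof.* Write $\Delta=\Delta_t$ and $k=k_t$. We may assume $\Delta>0$. An error requires $I_t$ to deviate from $\nu$ by at least $\Delta$ in the direction of $p_t$. If $n_t\ge u\ge1$, then either some $\hat v_n$ with $n\ge u$ deviates by at least $\Delta/3$ in that direction, or $Z_t$ deviates from zero by at least $2\Delta\sqrt u/3$ in that direction. By (1) and the Gaussian tail bound,
$$\mathbb P\{E_t,\ n_t\ge u\}\le2e^{-2u\Delta^2/9}.\tag{11}$$
Taking $u=m$ proves the lemma if $k\le m$ or $k\Delta^2\le1$. Assume from now on that neither holds.

Let $G_n$ be the number of rounds $s\ge2$ with $n_s=n$ and $p_s\le\nu$. Put $\xi_n=\sqrt n(\hat v_n-\nu)$, and let $\Phi$ be the standard normal distribution function. Condition on $X_1,X_2,\dots$. Given the past, each round counted by $G_n$ results in a purchase with probability at least $\Phi(\xi_n)$. So $G_n$ is conditionally dominated by a geometric variable with that success probability, and
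$$\mathbb E\{G_n^3\}\le6\,\mathbb E\{\Phi(\xi_n)^{-3}\}.$$
For $x\ge0$ we have $\Phi(-x)\ge ce^{-0.6x^2}$ and, by (1), $\mathbb P\{\xi_n\le-x\}\le e^{-2x^2}$. Since $3\cdot0.6<2$, it follows that $\mathbb E\{G_n^3\}\le C$ for all $n$.

If $n_t\le u$, then $k\le1+\sum_{n\le u}G_n$. The inequalities of Minkowski and Markov therefore give, for $u\ge1$,
$$\mathbb P\{n_t\le u\}\le C(u/k)^3.\tag{12}$$

Now split $\{n_t\ge m\}$ into the events $\{u\le n_t<2u\}$ for $u=m,2m,4m,\dots$. Use (11), (12) and $\min\{x,y\}\le x^{2/3}y^{1/3}$ to obtain
$$\mathbb P\{E_t,\ n_t\ge m\}\le C\sum_u\frac{u^2}{k^2}e^{-2u\Delta^2/27}\le\frac{Ce^{-m\Delta^2/27}}{(k\Delta^2)^2}\sum_u(u\Delta^2)^2e^{-u\Delta^2/27}.$$
The last sum is bounded by an absolute constant, because $u$ doubles from term to term. Since $k>m$ and $k\Delta^2>1$, the lemma follows. □

### A.2 Proof of Lemma 7

*Proof.* The informed buyer purchases the first $\lceil T^{1/3}\rceil$ offers, which are all cheap. This costs at most $CW$, because $W\ge T^{3/8}/2$. He then computes the mean of the observed valuations.

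If this mean is at least $0.4$, he buys all cheap offers. He applies the test rule with $Y_j$ equal to the mean valuation of the cheap offers in stage $j$. The expected regret from test offers on this branch is at most $V$. Cheap offers cause regret only if $\nu<1/3$, and in that case the branch has probability at most $e^{-cT^{1/3}}$.

If the mean is below $0.4$, he rejects all test offers and runs a fresh copy of TS-NS on the remaining cheap offers. Test offers cause regret only if $\nu>0.45$, and in that case the branch again has probability at most $e^{-cT^{1/3}}$. The two unlikely branches contribute at most $Te^{-cT^{1/3}}\le C$.

It remains to bound the regret of this copy of TS-NS. Let $H'$ be the statistic $H$ of the subsequence it faces, and let $g=\lfloor d/2\rfloor$. An interval of length $1/\sqrt n$ contains at most $12g/\sqrt n+1$ cheap prices, each offered at most $2T/g$ times. Hence
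$$H'\le\sup_{n\ge1}\min\Big\{\sqrt n,\ \frac{24T}n+\frac{2T}{g\sqrt n}\Big\}\le C\big(T^{1/3}+\sqrt{T/d}\big)\le C\sqrt T\,d^{-1/6}.$$
By Proposition 4, the regret is at most
$$CH'\log\frac{eT}{H'^2}\le CH'\Big(\frac T{H'^2}\Big)^{1/8}=CH'^{3/4}T^{1/8}\le C\sqrt T\,d^{-1/8}\le CW.\qquad\square$$

### A.3 Proof of Proposition 10

*Proof. Upper bound.* Put $\lambda=\log(eT)$. Define the blocks as in Proposition 4, but with $m_j=512H^2\lambda4^j$. There are still at most $\Lambda$ nonempty blocks, and (3) and (4) still hold.

By (1) and a union bound, $\mathbb P\{I_s<\nu\}\le s^{-3}$. So wrong rejections cost at most $C$ in total. Also, except with probability $T^{-3}$, we have $\hat v_n-\nu\le\sqrt{2\lambda/n}$ for all $n\le T$. On this event, every wrong purchase after round 1 satisfies $\Delta_t\le\sqrt{8\lambda/n_t}$. Those with $n_t<m_0$ cost at most $C\sqrt{\lambda m_0}\le CH\lambda$ together. All others have $p_t\le\nu+1/(4H)$.

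Consider these other purchases in block $\mathcal B_j$, and put $u=\sqrt{32\lambda/m_j}\le1/(4H)$. By (4), those with $\Delta_t\le u$ cost at most $CH(\sqrt{m_j}+um_j)u\le CH\lambda$.

A purchase with $\Delta_t>u$ requires $m_0\le n_t<m_j/4$. Then $j\ge1$ and $k_t\ge m_j$, so more than $m_j/2$ prices at most $\nu$ have been rejected. This implies $I_s<\nu$ for some $s\ge m_j/2$, which has probability at most $C/m_j^2$. By (3), at most $8m_j$ rounds of the block are concerned, so their expected cost is at most $C$.

The total regret is therefore at most $CH\lambda\Lambda$. By Proposition 2, this is at most $CM(\vec p)\log T\log d$.

*First lower bound.* Let every price be $1/2$, and let every valuation be $1/2-\sqrt{\log T/T}$. For $2\le t\le T$, the bonus of UCB-NS is at least $\sqrt{2\log t/t}\ge\sqrt{\log T/T}$. So UCB-NS always buys and has regret $\sqrt{T\log T}$, whereas $M(\vec p)\le C\sqrt T$.

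*Second lower bound.* Let $d\ge(\log T)^8$. If $d$ is bounded, so is $T$, and the claim follows from $\rho\ge1$. So let $d$ be large, and put $L=\lfloor\sqrt{\log T}/4\rfloor$.

Take the staged sequence whose stage $j$ offers each test price $1/2+i\varepsilon_j$, for $L<i\le2L$, exactly $W/\varepsilon_j$ times. This is allowed because $LW\le b$ and $2L\varepsilon_1\le0.05$. The sequence has at most $d/2+JL\le d$ distinct prices.

Let every valuation be $1/2$. A test round $t$ of stage $j$ satisfies $T^{7/8}\le t\le3\varepsilon_j^{-2}$, so its bonus is at least $\varepsilon_j\sqrt{(7/12)\log T}\ge2L\varepsilon_j$. Thus UCB-NS accepts every test offer and has regret at least $JWL^2$.

For the informed buyer, use the test rule that buys if and only if the price is at most $Y_j$. For arbitrary $\mathcal D$, put $u_j=(\nu-1/2)/\varepsilon_j$. By (1), the rule has regret at most
$$W\sum_{j=1}^J\ \sum_{L<i\le2L}|i-u_j|\,e^{-2(i-u_j)^2}.$$
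The inner sum is always at most $C$. It is at most $Ce^{-L^2/4}$ unless $u_j\in[L/2,3L]$. Since $u_{j+1}=4u_j$, this exception occurs for at most two stages. Moreover, $Je^{-L^2/4}\le C$. Lemma 7 therefore gives $M(\vec p)\le CW$, and the ratio is at least $cJL^2\ge c\log d\log T$. □
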